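\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}

\title[One entry away from an M-matrix]
{Quadratic optimization with indicator variables is NP-hard one entry away from an M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex quadratic optimization with indicator variables is polynomially solvable if the matrix has no positive off-diagonal entry. We ask how many positive entries can be tolerated. For the binary restriction logarithmically many are harmless. We show that for the mixed-integer problem a single one leads to strong NP-hardness, even at treewidth three. The problem is also NP-hard if the matrix has one positive entry, at most five nonzeros per row, and is arbitrarily close to the identity. For such matrices every 0--1 equality knapsack polytope occurs as a face of the convex hull, which therefore has no semidefinite formulation of polynomial size. With $k$ positive entries, accuracy $\epsilon$ is attained by solving about $\epsilon^{-k/2}$ problems with an M-matrix. We prove that this exponent is optimal for every $k$ under the strong exponential time hypothesis.
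\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$, let $a,b\in\R^n$, and let $A$ be a symmetric positive semidefinite matrix of order $n$. We are concerned with the problem
\[
\text{(QOI)}\qquad \min\big\{a'x+b'y+y'Ay \ :\ 0\le y\le x,\ x\in\{0,1\}^N\big\}
\]
and with its mixed-integer epigraph
\[
S_A=\big\{(x,y,t)\in\{0,1\}^N\times\R^N\times\R \ :\ y'Ay\le t,\ 0\le y\le x\big\}.
\]
Two variants without upper bounds are also common. In problem (P) the constraints $0\le y\le x$ are replaced by $y\ge0$ and $y_i(1-x_i)=0$, $i\in N$. Problem (P$_\pm$) is (P) without the constraint $y\geq 0$. By a \emph{positive entry} of $A$ we mean a pair $i<j$ with $A_{ij}>0$. Thus $A$ is an M-matrix if it has no positive entry.

Atamt\"urk and G\'omez \cite{AG} prove that (P) is a submodular minimization problem if $A$ is a positive definite M-matrix and $b\le 0$. Han et al.\ \cite{HGP} extend polynomial solvability to arbitrary linear terms and bounds. Strong relaxations for M-matrices are given in \cite{AG,AGH}, and Liu et al.\ \cite{LAGK} give one that is exact when the entries of $b$ have a common sign. For a general matrix, the approach of \cite{AG} is to split off an M-matrix and convexify that part. In their experiments the resulting bounds weaken gradually as the positive entries grow.

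It is natural to ask whether tractability itself is lost gradually. \emph{Is the problem still easy if $A$ has only a few positive entries?} The binary restriction $y=x$, which guides the development in \cite{AG}, suggests so: with $k$ positive entries it reduces to $2^k$ minimum cut problems. McCormick et al.\ \cite{MRR} classify cut problems by sign pattern along these lines. The continuous relaxation is easy for every $k$. To our knowledge, the question has not been considered for the mixed-integer problem.

The closest hardness results restrict the sparsity or the spectrum of the matrix, and put no bound on the number of positive entries. Problem (P$_\pm$) is polynomially solvable on trees \cite{BFGK} and NP-hard for bandwidth two; see \cite{FG} and the note cited there. Del Pia and Khajavirad \cite{DK} show that nonconvex quadratic minimization over a box is strongly NP-hard at treewidth two. Quadratic minimization with one negative eigenvalue is NP-hard over a polyhedron \cite{PV}, and even over a box \cite{StQP}. A reduction with few positive entries faces a new obstacle. One can neither impose linear equations nor penalize them freely, since the square of any linear form in three or more variables has a positive entry.

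In this paper we answer the question in the negative. Our contributions are as follows.
($i$) Problems (QOI), (P) and (P$_\pm$) are strongly NP-hard with \emph{one} positive entry, under all the other assumptions of \cite{AG} and at treewidth three. They are also NP-hard with one positive entry for matrices of bounded degree that are arbitrarily close to the identity.
($ii$) For the latter matrices, semidefinite formulations of $\conv(S_A)$ may require size $2^{\Omega(n^{1/13})}$, and conic quadratic formulations size $2^{\Omega(\sqrt n)}$. These bounds are unconditional.
($iii$) With $k$ positive entries, the optimal dependence of the running time on the accuracy $\epsilon$ has exponent exactly $k/2$, unless the strong exponential time hypothesis fails.

All the lower bounds come from one construction. We keep two copies of each variable, intended to be negatives of one another, and replace each positive product by a negative product between opposite copies. This doubling is familiar from roof duality \cite{HHS}, where it gives only a relaxation because nothing keeps the copies consistent. Our main observation is that one positive entry between two continuous variables can keep \emph{all} the copies consistent. The construction uses geometrically spaced weights, as do the exponential examples for parametric network problems \cite{Car} and the reduction in \cite{PV}.

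\vskip 1mm
\noindent\textit{Outline.}
Section~\ref{sec:prelim} collects the tractable cases and a modeling lemma. Section~\ref{sec:cancel} contains the construction. We apply it to computational complexity in Section~\ref{sec:hard}, to the convex hull in Section~\ref{sec:hull}, and to approximation in Section~\ref{sec:approx}. Section~\ref{sec:ext} treats two related problems, and Section~\ref{sec:concl} concludes.

\vskip 1mm
\noindent\textit{Notation.}
The vector of ones is $\one$, and $\|A\|_\infty$ is the largest absolute row sum of $A$. The \emph{matrix} of a quadratic function is half its Hessian, and the positive entries of the function are those of its matrix. The \emph{support graph} has a vertex for each variable and an edge for each nonzero off-diagonal entry. Algorithms take rational data encoded in binary.

\section{Preliminaries}\label{sec:prelim}

We first recall why the two neighboring cases are easy. We then show how indicators can simulate binary variables without changing any off-diagonal entry.

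\subsection{The binary restriction}
Suppose that $y=x$ and that $A$ has $k$ positive entries. Choose one index from each positive entry and fix the chosen variables. Each of the at most $2^k$ resulting problems is a minimum cut problem \cite{PR}, and the convex hull of its epigraph has a linear formulation of size $O(n^2)$. By disjunctive programming \cite{Bal}, the convex hull of the binary restriction of $S_A$ has a linear formulation of size $O(2^kn^2)$. This argument does not apply to $S_A$, because fixing $x_i=1$ leaves the product $y_iy_j$ in place.

\subsection{Previous results for M-matrices}

\begin{proposition}[\cite{HGP}; see also \cite{AG,Top}]\label{prop:M}
If $A$ is an M-matrix, then \textup{(QOI)} is solvable in polynomial time for all $a$ and $b$.
\end{proposition}

Indeed, $b'y+y'Ay$ is then submodular on $\R^n$. If $y,\bar y$ are feasible for $x,\bar x$, then $y\wedge\bar y$ and $y\vee\bar y$ are feasible for $x\wedge\bar x$ and $x\vee\bar x$. Hence the optimal value for fixed $x$ is a submodular function of $x$. It is evaluated by convex quadratic optimization, and can be minimized in polynomial time \cite{Orl}.

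\subsection{Simulating binary variables}
Let $\Phi(z,s)$ be a quadratic function of $z\in\R^{N_1}$ and $s\in\R^{N_2}$ that is strictly convex in $s$. The minimizer $s(z)$ of $\Phi(z,\cdot)$ is affine in $z$, so
\[
\varphi(z)=\min_s\Phi(z,s)
\]
is a quadratic function. Both can be computed in polynomial time. For $\theta>0$ and $x\in\{0,1\}^{N_1}$ define
\begin{equation}\label{eq:F}
F(x,z,s)=\Phi(z,s)+\theta^2\sum_{i\in N_1}(z_i^2-2z_i+x_i).
\end{equation}
The matrices of $\Phi$ and $F(x,\cdot,\cdot)$ agree off the diagonal, and $F(x,x,s(x))=\varphi(x)$.

\begin{lemma}\label{lem:pen}
Given $\Phi$ and $\gamma>0$, one can compute in polynomial time a number $\theta_0$ such that, for all $\theta\ge\theta_0$:
\begin{enumerate}
\item[(a)] $F$ is strictly convex in $(z,s)$;
\item[(b)] if $z_i(1-x_i)=0$ for all $i\in N_1$, then $F(x,z,s)\ge\varphi(x)-\gamma$;
\item[(c)] if $0\le z\le x$, then $F(x,z,s)+\theta\one'(x-z)\ge\varphi(x)$, with equality if and only if $z=x$ and $s=s(x)$.
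\end{enumerate}
\end{lemma}

\begin{proof}
Compute $\Gamma\ge1$ that bounds the spectral norm of the matrix of $\varphi$, as well as $\|\nabla\varphi\|_2$ on the unit cube. Choose $\theta_0\ge2\Gamma$ with $\Gamma^2/(2\theta_0^2)\le\gamma$. The function $F$ is strictly convex in $s$, and its minimum over $s$ is strictly convex in $z$. Part (a) follows by taking a Schur complement.

Under the hypothesis of (b) or (c), the sum in \eqref{eq:F} equals $\|z-x\|_2^2$. Expanding $\varphi$ at $x$, we get
\[
F(x,z,s)\ \ge\ \varphi(z)+\theta^2\|z-x\|_2^2\ \ge\ \varphi(x)-\Gamma\|z-x\|_2+\tfrac12\theta^2\|z-x\|_2^2 .
\]
The right-hand side is at least $\varphi(x)-\Gamma^2/(2\theta^2)$, which gives (b). If $z\le x$, then $\theta\one'(x-z)\ge\Gamma\|z-x\|_2$. This gives the inequality in (c). Equality forces $z=x$, and then $s=s(x)$.
\end{proof}

\section{Cancelling positive entries}\label{sec:cancel}

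In this section we start from a sum of squares with many positive entries and subtract a correction that cancels all but one of them. We then show that, on the points of interest, the correction is at most half of the sum of squares.

\subsection{Derivation of the function}
Take a rooted tree with set of leaves $L$, set of internal nodes $V$, and root $o\in V$. Let $\ch(v)$ be the set of children of $v$, and let $K_v>0$, $v\in V$, be weights. Every node $v$ carries two real variables $p_v$ and $q_v$. We call $m_v=p_v+q_v$ the \emph{mismatch} at $v$. For $v\in V$ define the residuals
\[
\Delta p_v=p_v-\sum_{i\in\ch(v)}p_i,\qquad \Delta q_v=q_v-\sum_{i\in\ch(v)}q_i,
\]
and let
\begin{align*}
G&=m_o^2+\sum_{v\in V}K_v\big((\Delta p_v)^2+(\Delta q_v)^2\big),\\
\Psi&=G-2\sum_{v\in V}K_v\sum_{\{i,j\}\subseteq\ch(v)}m_im_j .
\end{align*}
The last sum runs over unordered pairs of distinct children. The products $p_ip_j$ and $q_iq_j$ of siblings cancel, and we are left with
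\begin{equation}\label{eq:expand}
\Psi=(p_o+q_o)^2+\sum_{v\in V}K_v\bigg(p_v^2+q_v^2+\sum_{i\in\ch(v)}\big(p_i^2+q_i^2-2p_vp_i-2q_vq_i\big)-2\sum_{\substack{i,j\in\ch(v)\\ i\ne j}}p_iq_j\bigg).
\end{equation}
Thus \emph{the only positive entry of $\Psi$ is the one for $p_oq_o$.}

Observe that if all leaves have zero mismatch and all residuals are zero, then every node has zero mismatch and $\Psi=G=0$.

\subsection{Size of the correction}
The function $\Psi$ is in general indefinite. We use it only at points where the mismatch of one leaf outweighs all others. Given $\delta>0$, call $(p,q)$ \emph{$\delta$-dominated} if there is a leaf $\ell$ with
\[
\sum_{i\in L\setminus\{\ell\}}|m_i|\le\delta\,|m_\ell| .
\]
This condition does not restrict the variables of the internal nodes, and it holds if all leaves have zero mismatch. For a node $v$, let $V_v$ be the set of internal nodes of the subtree rooted at $v$, so that $V_v=\emptyset$ for a leaf. Put
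\[
R_v=\sum_{j\in V_v}\frac{2}{K_j},\qquad \rho_v=\sum_{i\in\ch(v)}\sqrt{R_i}.
\]

\begin{proposition}\label{prop:key}
Suppose that
\begin{equation}\label{eq:cond}
R_o\le1\qquad\text{and}\qquad\sum_{v\in V}K_v(2\delta+\rho_v)\le\frac18 .
\end{equation}
Then every $\delta$-dominated point satisfies
\[
\Psi\ \ge\ \frac12\,G\ \ge\ \frac18\max_{i\in L}m_i^2 .
\]
\end{proposition}

\begin{proof}
The first condition gives $K_v\ge2$ for all $v\in V$. The second then gives $\delta\le1/32$ and $\rho_v\le1/16$.

Let $M_v$ be the total mismatch of the leaves of the subtree rooted at $v$. The residuals telescope to $m_v-M_v=\sum_{j\in V_v}(\Delta p_j+\Delta q_j)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|m_v-M_v|\le\sqrt{R_vG}\quad\text{for every node }v,\qquad\quad |M_o|\le\sqrt{(1+R_o)G}\le\sqrt{2G}.
\end{equation}
Let $\ell$ be the dominating leaf. Since $|M_o|\ge(1-\delta)|m_\ell|$, we obtain
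\begin{equation}\label{eq:leaves}
\sum_{i\in L}|m_i|\le\frac{1+\delta}{1-\delta}\sqrt{2G}\le1.6\sqrt G,\qquad\quad
\sum_{i\in L\setminus\{\ell\}}|m_i|\le2\delta\sqrt G .
\end{equation}
In particular $m_i^2\le4G$ for every leaf, which is the second inequality of the proposition.

Now fix $v\in V$. Let $i^*$ be the child of $v$ whose subtree contains $\ell$, or any child if there is no such subtree. The subtrees of the children are disjoint, so \eqref{eq:cs} and \eqref{eq:leaves} yield
\[
\sum_{i\in\ch(v)}|m_i|\le(1.6+\rho_v)\sqrt G\le2\sqrt G,\qquad\quad
\sum_{i\in\ch(v)\setminus\{i^*\}}|m_i|\le(2\delta+\rho_v)\sqrt G .
\]
Every pair of children contains one other than $i^*$. Therefore $\sum_{\{i,j\}\subseteq\ch(v)}|m_im_j|$ is at most the product of these two sums, and
\[
G-\Psi\le4G\sum_{v\in V}K_v(2\delta+\rho_v)\le\frac12\,G. \qedhere
\]
\end{proof}

We need two families of trees that satisfy \eqref{eq:cond}.

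\begin{lemma}\label{lem:trees}
Condition \eqref{eq:cond} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The tree is a star with center $o$, $K_o=2$ and $\delta=1/32$.
\item[(b)] The tree is a complete binary tree, $K_v=\Lambda^{2\cdot4^j}$ for the internal nodes $v$ of depth $j\geq 0$, where $\Lambda\ge16$, and $\delta=1/(32\sum_{v\in V}K_v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a) we have $R_o=1$ and $\rho_o=0$. In case (b), an internal child $i$ of $v$ has $K_i=K_v^4\ge4K_v$. Hence $R_v\le\sum_{l\ge0}2^{l+1}/(4^lK_v)=4/K_v$ for $v\in V$, and so $\rho_v\le4/K_v^2$. It follows that $R_o\le4/\Lambda^2\le1$ and
\[
\sum_{v\in V}K_v\rho_v\le\sum_{v\in V}\frac4{K_v}=2R_o\le\frac1{32}.
\]
Finally, $2\delta\sum_{v\in V}K_v=1/16$.
\end{proof}

\begin{remark}
The weights in case (b) are doubly exponential in the depth. They have polynomial encoding length because the tree is balanced.
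\end{remark}

\section{One positive entry}\label{sec:hard}

We now state the main result. Hardness refers to deciding whether the optimal value is at most a given threshold.

\begin{theorem}[Hardness with one positive entry]\label{thm:hard}
Each of the problems \textup{(QOI)}, \textup{(P)} and \textup{(P$_\pm$)} is NP-hard on instances where $a\ge0$, $b\le0$, and $A$ is positive definite, has exactly one positive entry, and has a support graph of treewidth at most three. In addition, either one of the following restrictions may be imposed:
\begin{enumerate}
\item[(i)] the support graph has maximum degree at most four and $\|A-I\|_\infty\le\eta$, for any fixed $\eta\in(0,1)$;
\item[(ii)] the entries of $a$, $b$, $A$ and the threshold are integers of absolute value $O(n)$.
\end{enumerate}
In particular, the three problems are strongly NP-hard with one positive entry.
\end{theorem}

In Section~\ref{sec:ss} we encode the subset sum problem by a quadratic function. Sections~\ref{sec:i} and \ref{sec:ii} turn this function into instances satisfying (i) and (ii).

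\subsection{A quadratic function for subset sum}\label{sec:ss}
Given $d\in\Z_+^r$ and $\tau\in\Z_+$, it is NP-hard to decide whether
\[
Y=\{\xi\in\{0,1\}^r: d'\xi=\tau\}
\]
is nonempty. By adding items of size $\tau+1$, which cannot be selected, we may assume that $r\ge2$ is a power of two. This at most doubles $r$.

Take the complete binary tree with leaves $1,\dots,2r$. Let $o_1,o_2$ be the children of the root, with leaves $1,\dots,r$ below $o_1$. Fix a power of two $\Lambda\ge16/\eta$, and choose $K_v$ and $\delta$ as in Lemma~\ref{lem:trees}(b). Note that $K_v\le\Lambda^{2r^2}$. Let $B$ be the least power of two exceeding $2+2/\delta+\tau+\one'd$, and set
\[
w_i=B^r(B^i+d_i),\qquad w_{r+i}=B^i,\qquad i=1,\dots,r.
\]
This pairing of weights is borrowed from the even-odd partition problem \cite{GTW}. When the $2r$ weights are sorted, each is at least $B/2$ times its predecessor.

Give each leaf $i$ two variables $u_i^+$ and $u_i^-$, and substitute
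\[
p_i=w_iu_i^+,\qquad q_i=w_i(u_i^--1).
\]
Let $z=(u^+,u^-)$. If $z$ is binary, then $m_i=w_i(u_i^++u_i^--1)\in\{0,\pm w_i\}$. As $1/(B/2-1)\le\delta$, every point with binary $z$ is $\delta$-dominated. Let $s$ be the vector of the scaled variables $\sqrt{K_v}\,p_v$ and $\sqrt{K_v}\,q_v$, $v\in V$, and define
\[
\Phi(z,s)=\Psi+\sigma^2,\qquad\text{where}\quad \sigma=B^{-r}p_{o_1}-q_{o_2}-\tau-\sum_{i=1}^rB^i .
\]
The function $\Phi$ has $8r-2$ variables. Its coefficients are dyadic rationals that can be computed in polynomial time.

\begin{lemma}\label{lem:structure}
The function $\Phi$ has exactly one positive entry. Its support graph has maximum degree at most four and treewidth at most three. The submatrix $H$ of its matrix corresponding to $s$ satisfies $\|H-I\|_\infty\le\eta/2$. In particular, $\Phi$ is strictly convex in $s$.
\end{lemma}

\begin{proof}
Each substitution above is an increasing affine change of one variable, so it preserves signs and support. The only product of distinct variables in $\sigma^2$ is $-2B^{-r}p_{o_1}q_{o_2}$. This product already appears in \eqref{eq:expand} with a negative coefficient. Hence $\Phi$ has the sign pattern of $\Psi$.

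The neighbors of $p_v$ are the $p$-variables of the children and the parent of $v$ and the $q$-variable of its sibling. For the root, the last two are replaced by $q_o$. The same holds with $p$ and $q$ exchanged, so all degrees are at most four.

For $v\in V$ with children $i,j$, form the complete bipartite graph with sides $\{p_v,q_i,q_j\}$ and $\{q_v,p_i,p_j\}$. It contains all edges arising from the term of $v$ in \eqref{eq:expand}, as well as the edges $p_vq_v$, $p_iq_i$ and $p_jq_j$. The support graph is therefore a subgraph of a graph obtained by gluing copies of $K_{3,3}$ along single edges, following the tree. The treewidth of $K_{3,3}$ is three, and gluing along a clique does not increase treewidth.

It remains to bound $H-I$. By \eqref{eq:expand}, $\Psi$ contributes to each row one diagonal term and at most four off-diagonal terms. Each has absolute value $K_v/K_i$ or $\sqrt{K_v/K_i}$ for some internal child $i$ of some node $v$, or else $1/K_o$. The function $\sigma^2$ contributes at most two more terms, of absolute value at most $1/K_{o_1}$. All these numbers are at most $1/\Lambda$, so $\|H-I\|_\infty\le7/\Lambda\le\eta/2$.
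\end{proof}

For $\xi\in\{0,1\}^r$, let $z(\xi)$ be the point with $u^+=(\xi,\one-\xi)$ and $u^-=\one-u^+$.

\begin{lemma}\label{lem:gap}
We have $\varphi(z(\xi))=0$ for $\xi\in Y$, and $\varphi(z)\ge1/2$ for every other binary $z$.
\end{lemma}

\begin{proof}
Let $z$ be binary and $s$ arbitrary. Proposition~\ref{prop:key} gives $\Phi\ge G/2+\sigma^2$. If some leaf has nonzero mismatch, it also gives $\Phi\ge B^2/8\ge1/2$.

Suppose then that $u^-=\one-u^+$, so that $q_i=-w_iu_i^+$ for every leaf. When all residuals are zero, $\sigma$ equals the integer
\[
\nu=\sum_{i=1}^rB^i(u_i^++u_{r+i}^+-1)+\sum_{i=1}^rd_iu_i^+-\tau .
\]
For arbitrary $s$ we have
\[
|\sigma-\nu|=\bigg|B^{-r}\sum_{v\in V_{o_1}}\Delta p_v-\sum_{v\in V_{o_2}}\Delta q_v\bigg|\le\sqrt{R_oG/2}\le\sqrt{G/2}.
\]
Thus $\nu^2\le2\sigma^2+G\le2\Phi$, and $\Phi\ge1/2$ unless $\nu=0$. If $\nu=0$, then choosing all residuals equal to zero gives $\Phi=0$.

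Finally, $|\sum_{i\le r}d_iu_i^+-\tau|<B$. Reducing modulo successive powers of $B$ shows that $\nu=0$ if and only if $\sum_{i\le r}d_iu_i^+=\tau$ and $u_{r+i}^+=1-u_i^+$ for all $i\le r$. This says that $z=z(\xi)$ with $\xi\in Y$.
\end{proof}

\subsection{Instances close to the identity}\label{sec:i}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(i)}]
Let $N_1$ and $N_2$ index $z$ and $s$, and let $N=N_1\cup N_2$. Let $h's$ be the part of $\Phi$ that is linear in $s$ and free of $z$. Compute an integer $\lambda\geq\|h\|_\infty$ that also bounds $\|s(z)\|_\infty$ on the unit cube. In \eqref{eq:F} substitute
\[
z=y_{N_1},\qquad s=\theta y_{N_2}-\lambda\one,
\]
and write
\begin{equation}\label{eq:instance}
\theta^{-2}F=a'x+b'y+y'Ay+c_0 .
\end{equation}
Here $a_i=1$ for $i\in N_1$ and $a_i=0$ for $i\in N_2$. The matrix $A$ has the off-diagonal sign pattern of $\Phi$. As $\theta$ grows,
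\[
A=\begin{pmatrix}I&0\\0&H\end{pmatrix}+O(\theta^{-1}),\qquad
b_{N_1}=-2\cdot\one+O(\theta^{-2}),\qquad
b_{N_2}=\frac{h-2\lambda H\one}{\theta},\qquad c_0=O(\theta^{-2}),
\]
where the implied constants can be computed in polynomial time. Lemma~\ref{lem:structure} gives $H\one\ge\frac12\one$, so $b_{N_2}\le0$. We can therefore compute a power of two $\theta\ge2\lambda$ such that Lemma~\ref{lem:pen} applies with $\gamma=1/4$ and
\begin{equation}\label{eq:sizes}
\|A-I\|_\infty\le\eta,\qquad -3\cdot\one\le b\le0,\qquad |c_0|\le1 .
\end{equation}
The instance has all the required properties.

If $\xi\in Y$, consider the point
\begin{equation}\label{eq:point}
x_{N_1}=y_{N_1}=z(\xi),\qquad x_{N_2}=\one,\qquad y_{N_2}=\big(s(z(\xi))+\lambda\one\big)/\theta .
\end{equation}
It satisfies $0\le y\le x$, so it is feasible for all three problems, and $F=0$ there. If $Y=\emptyset$, then Lemmas~\ref{lem:pen}(b) and \ref{lem:gap} give $F\ge1/4$ on the feasible set of (P$_\pm$), which contains the other two feasible sets. In each problem, the optimal value is thus at most $-c_0$ if and only if $Y\ne\emptyset$.
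\end{proof}

\begin{remark}\label{rem:mrf}
Number the two root variables $1$ and $2$. The positive entry is then $A_{12}=\Lambda^{-2}$. Since $A$ is strictly diagonally dominant and $b\le0$, the objective equals, up to a constant,
\[
a'x+\sum_{i\in N}c_i(\bar y_i-y_i)^2+\sum_{i<j:\,A_{ij}<0}|A_{ij}|(y_i-y_j)^2+A_{12}(y_1+y_2)^2
\]
with $c_i>0$ and $\bar y_i\ge0$. This is the $\ell_0$-penalized Markov random field model of \cite{AG}, on a graph of degree at most four, with the sign changed in a single separation term.
\end{remark}

\subsection{Instances with small integer data}\label{sec:ii}
The coefficients in \eqref{eq:instance} are bounded but have many binary digits. We generate each digit with a path of new variables.

\begin{lemma}\label{lem:path}
For an integer $\ell\ge2$, real numbers $y_i,y_j$, and $g\in\R^\ell$, let
\[
\omega_\ell(g;y_i,y_j)=\frac34(2g_1-y_i)^2+\sum_{l=2}^\ell(2g_l-g_{l-1})^2-2y_jg_\ell+\frac13y_j^2 .
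\]
Then $\omega_\ell$ is strictly convex in $g$, and its minimum over $g$ is $-2^{1-\ell}y_iy_j$. If $y_i,y_j\in[0,1]$, then the minimizer lies in $[0,1]^\ell$.
\end{lemma}

\begin{proof}
Put $g_0=y_i$ and change variables to $e_l=2g_l-g_{l-1}$, $l=1,\dots,\ell$. Then $g_\ell=2^{-\ell}y_i+\sum_l2^{l-\ell-1}e_l$, and $\omega_\ell$ is separable and strictly convex in $e$. Its minimizer is $e_1=\frac43\,2^{-\ell}y_j$ and $e_l=2^{l-\ell-1}y_j$ for $l\ge2$. The minimum equals
\[
-2^{1-\ell}y_iy_j+y_j^2\bigg(\frac13-\frac43\,4^{-\ell}-\sum_{l=2}^\ell4^{l-\ell-1}\bigg)=-2^{1-\ell}y_iy_j .
\]
If $y_i,y_j\in[0,1]$, then all $e_l$ lie in $[0,1]$, and by induction so do all $g_l=(g_{l-1}+e_l)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(ii)}]
Start from \eqref{eq:instance} with $\eta=1/2$. Using the convention $y_0=1$, write
\[
b'y+y'Ay+c_0=\sum_{0\le i\le j\le n}c_{ij}y_iy_j .
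\]
The $c_{ij}$ are dyadic, and $|c_{ij}|\le3$ by \eqref{eq:sizes}. Binary expansion gives $c_{ij}=\lceil c_{ij}\rceil-\sum_{\ell\in D_{ij}}2^{1-\ell}$, where $D_{ij}$ is a set of polynomially bounded integers $\ell\ge2$. Replace every term $-2^{1-\ell}y_iy_j$ by a copy of $\omega_\ell(g;y_i,y_j)$. Each copy has its own variables $g$, with indicators of cost zero.

By Lemma~\ref{lem:path}, minimizing the new objective over all the new variables, without constraints, returns \eqref{eq:instance}. Hence the new matrix is positive definite, and the objective is positive on the feasible set of (P$_\pm$) if $Y=\emptyset$. If $Y\neq\emptyset$, then the point \eqref{eq:point} extends to a feasible point of (QOI) with value zero.

Rounding up keeps the one positive entry positive, and keeps all other off-diagonal and linear coefficients of $y$ nonpositive. The copies of $\omega_\ell$ add only negative off-diagonal and linear coefficients. Each copy adds to the support graph a path of new vertices, which is attached to at most one old vertex or to the two ends of an old edge. The treewidth therefore stays at most three.

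Finally, each copy changes any coefficient, including the constant term, by a multiple of $1/12$ of size $O(1)$. There are fewer copies than variables. Multiplying the objective by $24$ and moving its constant term to the threshold gives (ii).
\end{proof}

\section{The convex hull of $S_A$}\label{sec:hull}

Theorem~\ref{thm:hard} excludes an efficiently constructible and solvable description of $\conv(S_A)$, unless $\mathrm{P}=\mathrm{NP}$. In this section we exclude small descriptions without any complexity assumption.

\begin{theorem}[Faces of the convex hull]\label{thm:face}
Let $\eta\in(0,1)$, $d\in\Z_+^r$ and $\tau\in\Z_+$, and suppose that $Y=\{\xi\in\{0,1\}^r:d'\xi=\tau\}$ is nonempty. There is a matrix $A$ of order less than $16r$, with all the properties in Theorem~\ref{thm:hard}\textup{(i)}, such that an exposed face of $\conv(S_A)$ is affinely isomorphic to $\conv(Y)$.
\end{theorem}

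\begin{proof}
The padding in Section~\ref{sec:ss} only appends zero coordinates to the points of $Y$. Take the instance \eqref{eq:instance} and consider the linear inequality
\begin{equation}\label{eq:face}
\theta^2(a'x+b'y+t+c_0)+\theta\sum_{i\in N_1}(x_i-y_i)+\sum_{i\in N_2}(1-x_i)\ge0 .
\end{equation}
By Lemmas~\ref{lem:pen}(c) and \ref{lem:gap}, it is valid for $S_A$. By the same lemmas, it is tight at a point of $S_A$ if and only if $t=y'Ay$ and $(x,y)$ has the form \eqref{eq:point} with $\xi\in Y$. The face defined by \eqref{eq:face} is the convex hull of these points. At these points $x$ and $y$ are affine functions of $\xi$, and so is $t$, because \eqref{eq:face} holds at equality. Conversely, $\xi$ is a subvector of $x$.
\end{proof}

An \emph{extended formulation} represents a set as an affine image of the intersection of a cone with an affine subspace. The size of a semidefinite formulation is the order of the semidefinite cone. The size of a conic quadratic formulation is the total dimension of its second-order cones. We use two results on the correlation polytope $\mathrm{COR}_m=\conv\{\xi\xi':\xi\in\{0,1\}^m\}$. Lee et al.\ \cite{LRS} show that its semidefinite formulations have size $2^{\Omega(m^{2/13})}$. Fawzi and Parrilo \cite{FP} show that a formulation over a product of $2\times2$ semidefinite cones needs $2^{\Omega(m)}$ factors. The latter bound applies to conic quadratic formulations, since a second-order cone of dimension $j$ can be represented with $O(j)$ such factors.

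\begin{corollary}\label{cor:xc}
For every $\eta\in(0,1)$ there are matrices $A$ of arbitrarily large order $n$, with all the properties in Theorem~\ref{thm:hard}\textup{(i)}, such that every semidefinite formulation of $\conv(S_A)$ has size $2^{\Omega(n^{1/13})}$ and every conic quadratic formulation has size $2^{\Omega(\sqrt n)}$.
\end{corollary}

\begin{proof}
We aggregate equations in the standard way; compare \cite{PVV}. For binary variables, the system
\[
\xi_i+\xi_j+2\zeta_{ij}+\chi_{ij}=3,\qquad1\le i<j\le m,
\]
has exactly one solution for each $\xi\in\{0,1\}^m$, and in it $\zeta_{ij}=1-\xi_i\xi_j$. Each left-hand side lies between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation in $m^2$ binary variables. By Theorem~\ref{thm:face}, $\mathrm{COR}_m$ is an affine image of an exposed face of $\conv(S_A)$, for a matrix of order $n<16m^2$. A formulation of $\conv(S_A)$ yields one of $\mathrm{COR}_m$ over the same cone, and the bounds follow.
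\end{proof}

\section{Approximation with $k$ positive entries}\label{sec:approx}

The gap between the yes and no instances of \eqref{eq:instance} is exponentially small. We now determine the cost of a prescribed accuracy. Let $E$ be the set of positive entries of $A$, let $k=|E|\geq 1$, and let $\alpha=\sum_{(i,j)\in E}A_{ij}$. For $\epsilon\in(0,1]$, an \emph{$\epsilon$-estimate} is a number within $\epsilon\alpha$ of the optimal value of (QOI). The permitted error does not depend on $a$, $b$ or the other entries of $A$.

\subsection{An upper bound}
The following algorithm adapts the grid method of Vavasis \cite{Vav} for quadratic programs with few negative eigenvalues.

\begin{proposition}\label{prop:alg}
A feasible solution of \textup{(QOI)} whose value is an $\epsilon$-estimate can be found by solving $\lceil\epsilon^{-1/2}\rceil^k$ instances of \textup{(QOI)} with an M-matrix.
\end{proposition}

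\begin{proof}
Divide $[-1,1]$ into $\lceil\epsilon^{-1/2}\rceil$ equal intervals, and let $T$ be the set of their midpoints. For each $\beta\in T^E$, solve (QOI) with the nonnegative term
\[
\sum_{(i,j)\in E}A_{ij}(y_i-y_j-\beta_{ij})^2
\]
added to the objective. This term is convex and cancels all positive entries, so the new matrix is an M-matrix. For a suitable $\beta$, the term is at most $\epsilon\alpha$ at an optimal solution of the original problem. The solution found for this $\beta$ is then within $\epsilon\alpha$ of optimal. Return the best of the solutions found.
\end{proof}

By Proposition~\ref{prop:M}, for fixed $k$ the running time is $\epsilon^{-k/2}$ times a polynomial in the input length.

\subsection{Optimality of the exponent}
The strong exponential time hypothesis (SETH) \cite{IP} asserts that for every $\beta<1$ there is a $c$ such that satisfiability of formulas with $r$ variables and at most $c$ literals per clause cannot be decided in time $O(2^{\beta r})$.

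\begin{theorem}[Optimal exponent]\label{thm:seth}
Fix $k\ge1$ and $0\le\kappa<k/2$. Under SETH, no algorithm computes an $\epsilon$-estimate for all instances of \textup{(QOI)} with $k$ positive entries and all $\epsilon$ in time $\epsilon^{-\kappa}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Fix an integer $g\geq 1$ such that $(1+5/g)\,2\kappa/k<1$, and let $D=2^g$. Consider a formula with $r$ variables and $J$ distinct clauses, each with at most $c$ literals. For fixed $c$, the number $J$ is polynomial in $r$. After adding fewer than $kg$ variables, we may assume that $r=khg$ for an integer $h$. Divide the variables into $k$ groups, each consisting of $h$ blocks of $g$ variables. Grouping of this kind is standard in reductions from SETH \cite{LMS}. Identify the truth assignments of a block with the integers $0,\dots,D-1$.

\vskip 1mm\noindent
\textbf{Blocks.} Give each block $i$ binary variables $u_{il}^+$ and $u_{il}^-$, $l=1,\dots,D-1$, and let $U_i^\pm=\sum_lu_{il}^\pm$. Call a binary point \emph{sorted} if $u_{il}^\pm\ge u_{i,l+1}^\pm$ throughout. Call it \emph{consistent} if it is sorted and $U_i^++U_i^-=D-1$ for every block. Consistent points correspond to truth assignments, with block $i$ taking the value $U_i^+$.

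For each group, take the star of Lemma~\ref{lem:trees}(a) whose leaves are the blocks $i=1,\dots,h$ of that group, and substitute
\[
p_i=w_iU_i^+,\qquad q_i=w_i(U_i^--D+1),\qquad w_i=(32D)^{-i}.
\]
The mismatch $m_i$ is $w_i$ times an integer of absolute value at most $D-1$. If $\ell$ is the first leaf with nonzero mismatch, then
\[
\sum_{i>\ell}|m_i|\le w_\ell\,\frac{D-1}{32D-1}\le\frac{|m_\ell|}{32}.
\]
Hence Proposition~\ref{prop:key} applies. The function $\Psi$ of the star is nonnegative at binary points, and is at least $w_h^2/8$ if some leaf has nonzero mismatch.

Add the $k$ functions $\Psi$, written as in \eqref{eq:expand}, and replace each $(U_i^\pm)^2$ by $\sum_l(2l-1)u_{il}^\pm$. Call the result $\Phi_1$. The replacement changes no value at sorted points. The function $\Phi_1$ has exactly $k$ positive entries, one for each root, and each equals $1$. It is strictly convex in the vector $s$ of the $2k$ root variables.

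\vskip 1mm\noindent
\textbf{Clauses.} A \emph{pattern} $\pi$ consists of a clause and an assignment of values to the blocks meeting it, such that the clause is satisfied. There are $\Pi\le D^cJ$ patterns. If $\pi$ gives block $i$ the value $l$, put the variables $u_{il}^+$ and $u_{i,D-1-l}^-$ into a set $Z_\pi$, omitting any with second index $0$. A consistent point agrees with $\pi$ if and only if all variables in $Z_\pi$ equal one. Introduce a binary variable $\zeta_\pi$ for each pattern, and let
\[
\Phi_2=\mu J+\mu\sum_\pi\zeta_\pi\Big(|Z_\pi|-1-\sum_{u\in Z_\pi}u\Big),\qquad\mu=\frac{w_h^2}{8(\Pi+1)} .
\]
At every binary point, $\Phi_2\ge-\mu\Pi$. At a consistent point, the minimum of $\Phi_2$ over $\zeta$ is $\mu$ times the number of violated clauses.

\vskip 1mm\noindent
\textbf{The instance.} Let $\Phi_3$ be the sum of all the terms $u_{i,l+1}^\pm(1-u_{il}^\pm)$. It is zero at sorted points and at least one at all other binary points. Put $\Phi=\Phi_1+\Phi_2+W\Phi_3$ and $z=(u^+,u^-,\zeta)$. Choose $W$, of polynomial encoding length, so large that $\varphi(z)\ge\mu$ at every unsorted binary point. Neither $\Phi_2$ nor $\Phi_3$ has a positive entry or involves a root variable. So $\Phi$ has exactly $k$ positive entries, and $\alpha=k$.

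At a sorted point that is not consistent, $\varphi(z)\ge w_h^2/8-\mu\Pi=\mu$. Consequently, if the formula is unsatisfiable, then $\varphi(z)\ge\mu$ for every binary $z$. If it is satisfiable, then $\Phi=0$ at a consistent point where, in each star, $p_o=-q_o=\sum_iw_iU_i^+\in[0,1]$.

Apply Lemma~\ref{lem:pen} with $\gamma=\mu/4$. Let $y$ consist of $z$ and of the variables $p_o$ and $q_o+1$ of the $k$ stars, the latter with indicators of cost zero. Up to a known additive constant, minimizing $F$ subject to $0\leq y\leq x$ is an instance of (QOI) whose length is polynomial in $r$. Its value is at most $0$ if the formula is satisfiable, and at least $3\mu/4$ otherwise. An $\epsilon$-estimate with $\epsilon=\mu/(4k)$ distinguishes the two cases. Since $1/\epsilon=32k(\Pi+1)\,2^{2(g+5)h}$, an algorithm as in the statement would decide satisfiability in time
\[
2^{2\kappa(g+5)h}\,r^{O(1)}=2^{(1+5/g)(2\kappa/k)\,r}\,r^{O(1)} .
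\]
The coefficient of $r$ in the exponent is less than one and does not depend on $c$. This contradicts SETH.
\end{proof}

\section{Extensions to related problems}\label{sec:ext}

The function of Section~\ref{sec:ss} also settles two neighboring questions.

\subsection{M-matrices with a constraint on two variables}
The positive entry can be traded for one very simple side constraint. In the binary restriction, such a constraint is handled by enumerating its two variables.

\begin{proposition}
Problem \textup{(QOI)} with a positive definite M-matrix and one additional constraint $y_1+y_2=\beta$ is NP-hard.
\end{proposition}

\begin{proof}
Take \eqref{eq:instance} with $\eta=1/2$, numbered as in Remark~\ref{rem:mrf}, and let $\beta=2\lambda/\theta$. The term $m_o^2$ contributes $\Lambda^{-2}(y_1+y_2-\beta)^2$ to the objective. Delete it and impose $y_1+y_2=\beta$. The objective is unchanged on the new feasible set, which contains the points \eqref{eq:point} for $\xi\in Y$. The new matrix $Q$ has no positive entry, and it is positive definite because $\|Q-I\|_\infty\le1/2+2\Lambda^{-2}<1$.
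\end{proof}

\subsection{Quadratic minimization over a box}
Burer et al.\ \cite{BNW} study the minimization of a possibly nonconvex quadratic function without positive entries over the unit box.

\begin{proposition}
Minimizing a quadratic function over the unit box is NP-hard for functions with one positive entry and a support graph of treewidth at most three.
\end{proposition}

\begin{proof}
With the notation of Section~\ref{sec:i}, consider $\Phi(z,\theta y_{N_2}-\lambda\one)+\theta^2\sum_{i\in N_1}z_i(1-z_i)$. For large $\theta$ this function is concave in each $z_i$, so it has a minimizer over the box with binary $z$. By Lemma~\ref{lem:gap}, the minimum is $0$ if $Y\ne\emptyset$ and at least $1/2$ otherwise.
\end{proof}

\section{Conclusions}\label{sec:concl}

The polynomial solvability of quadratic optimization with an M-matrix and indicators does not survive a single positive entry, in contrast with the binary restriction. One such entry is also enough to exclude compact conic descriptions of the convex hull. What does degrade gradually is the cost of approximation: each positive entry contributes a factor $\epsilon^{-1/2}$, and under SETH this exponent cannot be improved. Our instances have treewidth three, and we do not know whether one positive entry causes hardness on graphs of treewidth two or on planar graphs.

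\end{document}
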